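# SATURATION AND COMPRESSIBILITY IN REGULARIZATION WITH SPARSITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization with the $p$-th power of a weighted $\ell_p$ norm as penalty can recover sparse solutions faster than the limit $O(\delta^{2/3})$ of the quadratic method. This paper determines how much sparsity a given rate requires. We consider the worst-case norm error at one fixed nonzero solution, for an arbitrary bounded injective linear operator into a Hilbert space. The parameter is chosen a priori, or a posteriori among $\delta^{-o(1)}$ values. For $1<p<2$, the supremum of the rate exponents over all such operators and choices is
$$\min\Big\{\frac{2}{p+1},\ \frac{2p}{2p+(2-p)r}\Big\},$$
where $r\in[0,p]$ is the summability index of the normalized coefficients of the solution. The main step is a converse theorem: an exponent above $2/(4-p)$ at a single solution forces a Hölder stability estimate for the equation. For $p=1$ and a priori choices, every Hölder rate forces compressibility. For the penalty $\|u\|_{L_p}^p$ on an interval, $1<p<2$, the supremum over all operators, choices, and nonzero solutions is $\min\{2/(p+1),2/(4-p)\}$.

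**Key words.** ill-posed problem, regularization, sparsity, saturation, converse result, conditional stability

**AMS subject classifications.** 47A52, 65J20

## 1. Introduction.

The subject of this paper is the linear ill-posed equation
$$Au=y,\qquad A:\ell_{p,\omega}\to\ell_2, \tag{1.1}$$
where $A$ is bounded and injective and $\ell_{p,\omega}$ is a weighted sequence space with $1\le p<2$. The solution $\bar u$ consists of the coefficients of a function in some basis. It is approximated from data with noise level $\delta$ by Tikhonov regularization with the penalty $\|u\|_{p,\omega}^p$; see [5].

For quadratic regularization, the attainable rates are well understood. If the operator is compact and of infinite rank, no nonzero solution admits the worst-case rate $o(\delta^{2/3})$ [9], and slower rates are characterized by smoothness conditions [10, 15]. For $1<p<2$, Ramlau and Resmerita [16] obtained the norm rates $O(\delta^{1/2})$ and $O(\delta^{p/(p+1)})$ under two source conditions; see also [3, 7, 12, 17]. Grasmair, Haltmeier, and Scherzer [8] obtained $O(\delta^{1/p})$ for sparse solutions satisfying a source condition. Thus the quadratic limit can be exceeded. One would like to know what replaces this limit, and whether sparsity is needed for the faster rates.

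The published converse results do not settle these questions. In [16], a linear rate for the residual is shown to imply a source condition. That condition yields additional decay of the coefficients if $A$ is bounded on a larger space, but it yields none in the setting (1.1) [16, Remark 5.2]. Flemming [6] proved a converse result for a Bregman distance and listed converse results for norms as an open problem. The closest results are those of Miller [13] and of Miller and Hohage [14], who identify the sequence spaces corresponding to given approximation rates. They assume that $\|Au\|$ is equivalent to a weighted $\ell_2$ norm of $u$.

We assume no relation between the operator and the basis. Let $r$ be the infimum of all $t>0$ such that $\{\omega_\lambda^{1/p}\bar u_\lambda\}\in\ell_t$, and call $\bar u$ *compressible* if $r<p$. For $1<p<2$ and $\bar u\ne0$, we prove that the supremum of all $\kappa$ for which some injective operator gives the worst-case rate $O(\delta^\kappa)$ at $\bar u$ is
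$$\kappa^*(\bar u)=\min\Big\{\frac{2}{p+1},\ \frac{2p}{2p+(2-p)r}\Big\}. \tag{1.2}$$
The parameter may be chosen a priori, or a posteriori among $\delta^{-o(1)}$ values. For $p<3/2$, formula (1.2) says that the exponent $2/(4-p)$ can be exceeded if and only if the solution is compressible, and it says by how much. For $p\ge3/2$, compressibility has no influence on $\kappa^*$. The operators that show sharpness are constructed from the solution.

The upper bound rests on a converse theorem of a different type from those above. It is well known that conditional stability estimates lead to convergence rates [4]. We show that a rate with exponent above $2/(4-p)$, at one solution, implies a conditional stability estimate. In particular, the equation is then Hölder stable on the set of all sequences dominated by that solution.

Section 2 fixes the setting. The converse theorem is proved in Section 3 and interpreted in Section 4. Section 5 constructs extremal operators and completes the proof of (1.2). Sections 6 and 7 treat the case $p=1$ and penalties on Lebesgue spaces.

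## 2. Notation and assumptions.

Let $\Lambda$ be a countably infinite index set, and let all spaces be real. The map $u\mapsto\{\omega_\lambda^{1/p}u_\lambda\}$ is an isometry of $\ell_{p,\omega}$ onto $\ell_p$, so we take $\omega_\lambda=1$. Except in Section 6, we assume $1<p<2$, and $q$ is the dual exponent. The operator $A:\ell_p\to\ell_2$ is linear, bounded, and injective, and $y=A\bar u$ with $\bar u\neq0$. The data space may be replaced by any separable Hilbert space; its norm is written $\|\cdot\|$.

Let $R_\alpha z$ be the unique minimizer of
$$\tfrac12\|Au-z\|^2+\alpha f(u),\qquad f(u)=\tfrac1p\|u\|_p^p .$$
The element $u=R_\alpha z$ is characterized by
$$A^*(z-Au)=\alpha f'(u),\qquad f'(u)_\lambda=J(u_\lambda),\quad J(t)=\operatorname{sgn}(t)|t|^{p-1}. \tag{2.1}$$

For a parameter choice $\alpha(\delta,y^\delta)>0$, the worst-case error is
$$E(\delta)=\sup\big\{\|R_{\alpha(\delta,y^\delta)}y^\delta-\bar u\|_p:\ \|y^\delta-y\|\le\delta\big\}.$$
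Let $n(\delta)$ be the number of values which $\alpha(\delta,\cdot)$ takes on this ball of data. We call the choice *admissible* if $n(\delta)=O(\delta^{-\nu})$ as $\delta\to0$ for every $\nu>0$. All choices below are assumed admissible.

A priori choices have $n(\delta)=1$. Every rule that selects from a geometric grid between $c\delta^2$ and a constant is admissible, even if it uses knowledge of $\bar u$. An example is the sequential discrepancy principle [1]. Rules that take a continuum of values for fixed $\delta$ are not covered.

We write $\bar u_1^*\ge\bar u_2^*\ge\cdots$ for the decreasing rearrangement of $\{|\bar u_\lambda|\}$ and put
$$r(\bar u)=\inf\{t>0:\bar u\in\ell_t\}\in[0,p].$$
The Bregman distance is $D(v,u)=f(v)-f(u)-\langle f'(u),v-u\rangle$. For $w\in\ell_p$, let
$$[h]_w=\Big(\sum_{w_\lambda\ne0}|w_\lambda|^{p-2}h_\lambda^2\Big)^{1/2}$$
if $h$ vanishes wherever $w$ does, and $[h]_w=\infty$ otherwise. The indicator of a set $B$ is $1_B$. The letters $c$ and $C$ denote positive constants that may change from line to line.

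LEMMA 2.1. *Let $u,v,w\in\ell_p$, $B\subset\Lambda$, and $[h]_w<\infty$. With constants depending only on $p$,*
$$c\,[v-u]_{|u|+|v|}^2\le D(v,u)\le C\min\big\{[v-u]_u^2,\ \|v-u\|_p^p\big\}, \tag{2.2}$$
$$\|h1_B\|_p\le\|w1_B\|_p^{1-p/2}\,[h]_w, \tag{2.3}$$
$$\|v-u\|_p\le C\big(\|u\|_p^{1-p/2}D(v,u)^{1/2}+D(v,u)^{1/p}\big). \tag{2.4}$$

*Proof.* It suffices to check (2.2) for real numbers $u\ne v$. Between $u$ and $v$, the second derivative of $|t|^p/p$ is at least $(p-1)(|u|+|v|)^{p-2}$, which gives the lower bound. The upper bound is clear for $u=0$. Otherwise we may take $u=1$ by homogeneity, and we note that $D(v,1)=O(|v-1|^2)$ as $v\to1$ and $D(v,1)=O(|v|^p)$ as $|v|\to\infty$.

Inequality (2.3) is Hölder's inequality with exponents $2/p$ and $2/(2-p)$. Together, (2.2) and (2.3) give
$$\|v-u\|_p\le C(\|u\|_p+\|v-u\|_p)^{1-p/2}D(v,u)^{1/2}.$$
Now (2.4) follows by distinguishing whether $\|v-u\|_p\le\|u\|_p$. ∎

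The next lemma uses the completion of the square behind the estimates in [3, 17]. We apply it at a regularized solution instead of at $\bar u$.

LEMMA 2.2. *Let $u=R_\alpha z$ and $u'=R_\alpha(z+e)$. Then, for every $h\in\ell_p$,*
$$\tfrac12\|A(u'-u)-e\|^2+\alpha D(u',u)\le\tfrac12\|Ah-e\|^2+\alpha D(u+h,u). \tag{2.5}$$
*In particular,*
$$\|A(u'-u)\|\le2\|e\|,\qquad D(u',u)\le\|e\|^2/(2\alpha). \tag{2.6}$$

*Proof.* By (2.1), the Tikhonov functional with data $z+e$, evaluated at $u+g$, equals $\frac12\|Ag-e\|^2+\alpha D(u+g,u)$ plus a term independent of $g$. Compare $g=u'-u$ with $g=h$. For (2.6), take $h=0$. ∎

Finally, averaging over all signs shows that for any $h_1,\dots,h_N$ there are signs with
$$\Big\|A\sum_{i=1}^N\pm h_i\Big\|^2\le\sum_{i=1}^N\|Ah_i\|^2. \tag{2.7}$$
For $N$ distinct coordinate vectors, the signed sum has norm $N^{1/p}$ and its image has norm at most $\|A\|N^{1/2}$. Hence $A$ is never bounded from below.

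## 3. Converse results.

In this section we assume that
$$n(\delta)E(\delta)=O(\delta^\kappa)\quad\text{for some }\kappa\in(0,1), \tag{3.1}$$
and we put
$$\theta=\theta(\kappa)=\frac{2(1-\kappa)}{(2-p)\kappa}. \tag{3.2}$$
Note that $\theta<1$ if and only if $\kappa>2/(4-p)$. For an a priori choice, (3.1) is just the rate $O(\delta^\kappa)$. For any admissible choice, a rate $O(\delta^{\kappa'})$ implies (3.1) for every $\kappa<\min\{\kappa',1\}$. Constants may now depend on $A$, $\bar u$, and the parameter choice.

By admissibility, there is a constant $C_0$ such that, for small $\delta$,
$$n(\delta)\big(E(\delta)+\delta\big)\le\eta:=C_0\delta^\kappa. \tag{3.3}$$
Taking norms in (2.1) gives $\alpha\|u\|_p^{p-1}\le\|A\|(\delta+\|A\|E(\delta))$ for each regularized solution $u$. For small $\delta$ we have $\|u\|_p\ge\|\bar u\|_p/2$. Thus every selected parameter satisfies
$$\alpha\le C\eta/n(\delta). \tag{3.4}$$

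The idea is to use a multiple of $Ah$ as noise. The response of the method is small in norm by (3.1), while its image is close to the noise. Subtracting the response therefore changes $h$ little and reduces $\|Ah\|$.

LEMMA 3.1. *There are $C_1\ge1$ and $\beta_0>0$ with the following property. If $[h]_{\bar u}\le1$, $\|Ah\|\le s$, and $0<\beta\le\min\{s,\beta_0\}$, then there is $h'$ such that*
$$[h']_{\bar u}\le C_1,\qquad\|Ah'\|\le C_1\beta,\qquad\|h-h'\|_p\le C_1s\beta^{-\theta}.$$

*Proof.* Choose $\delta$ so that $\eta^{1-p/2}=\beta$. If $\beta_0$ is small, then $\eta\le1$ and (3.3), (3.4) hold. Write $n=n(\delta)$ and $E=E(\delta)$. For $u$ with $\|u-\bar u\|_p\le E$, let
$$B(u)=\{\lambda:|u_\lambda-\bar u_\lambda|\ge|\bar u_\lambda|/2\}.$$
Then $\|\bar u1_{B(u)}\|_p\le2E$. If $B$ is a union of at most $n$ such sets, then $\|\bar u1_B\|_p\le2\eta$, and (2.3) gives
$$\|h1_B\|_p\le2\beta,\qquad\|A(h1_{B^c})\|\le Ls,\qquad L=1+2\|A\|. \tag{3.5}$$

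Put $t=\delta/(nLs)$. Starting from $y_0=y$, we define data $y_0,\dots,y_n$ recursively. Let $u^i$ be the regularized solution selected for $(\delta,y_i)$. For $i<n$, let $h^i$ be obtained from $h$ by setting its entries in $B(u^0)\cup\dots\cup B(u^i)$ to zero, and put
$$y_{i+1}=y_i+tAh^i.$$
By induction and (3.5), we have $\|y_i-y\|\le i\delta/n$ and hence $\|u^i-\bar u\|_p\le E$ for all $i\le n$.

Two of these $n+1$ data, say $y_i$ and $y_j$ with $i<j$, receive the same parameter $\alpha$. Let $\tilde h$ be the arithmetic mean of $h^i,\dots,h^{j-1}$, and put
$$\mu=(j-i)t,\qquad g=(u^j-u^i)/\mu .$$
Then $y_j=y_i+\mu A\tilde h$ and $\|h-\tilde h\|_p\le2\beta$. Moreover,
$$\|g\|_p\le2E/t\le2Ls\,\eta/\delta=Cs\beta^{-\theta}, \tag{3.6}$$
because $\eta/\delta$ is a constant multiple of $\eta^{-(1-\kappa)/\kappa}=\beta^{-\theta}$.

The sequence $\tilde h$ satisfies $|\tilde h|\le|h|$ and vanishes on $B(u^i)$. Outside $B(u^i)$ we have $|u^i|\ge|\bar u|/2$. Hence $[\tilde h]_{u^i}\le2$, and (2.5), (2.2) yield
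$$\tfrac12\mu^2\|A(g-\tilde h)\|^2+\alpha D(u^j,u^i)\le\alpha D(u^i+\mu\tilde h,u^i)\le C\alpha\mu^2.$$
With $w=|u^i|+|u^j|$, it follows that
$$\|A(g-\tilde h)\|\le C\alpha^{1/2}\le C\eta^{1/2}\le C\beta,\qquad[g]_w\le C.$$

Now let $B=B(u^i)\cup B(u^j)$. Since $\|w1_B\|_p\le10E\le10\eta$, inequality (2.3) gives $\|g1_B\|_p\le C\beta$. Outside $B$ we have $\bar u_\lambda\ne0$ and $w\le3|\bar u|$, so $[g1_{B^c}]_{\bar u}\le C$. Set $h'=h-g1_{B^c}$. Then $[h']_{\bar u}\le C$, and
$$\|Ah'\|\le\|A(h-\tilde h)\|+\|A(\tilde h-g)\|+\|A(g1_B)\|\le C\beta.$$
The bound for $h-h'$ follows from (3.6). ∎

We iterate this correction, as in the proof of the open mapping theorem.

THEOREM 3.2. *If (3.1) holds with $\kappa>2/(4-p)$, then*
$$\|h\|_p\le C\,\|Ah\|^{1-\theta}\,[h]_{\bar u}^{\theta}\qquad\text{whenever }[h]_{\bar u}<\infty, \tag{S}$$
*where $\theta\in(0,1)$ is given by (3.2).*

*Proof.* By homogeneity, we may assume $[h]_{\bar u}=1$. Put $s=\|Ah\|>0$. If $s>\beta_0$, the assertion follows from (2.3). Let $s\le\beta_0$, and fix $M>1$ with $C_1M^{\theta-1}\le1/2$. Starting from $h_0=h$, we construct elements $h_k$ with
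$$[h_k]_{\bar u}\le C_1^k,\qquad\|Ah_k\|\le C_1^ks_k,\qquad s_k=sM^{-k}.$$
Given $h_k$, apply Lemma 3.1 to $C_1^{-k}h_k$, with $s_k$ in place of $s$ and $\beta=s_{k+1}$, and put $h_{k+1}=C_1^kh'$. This element has the required properties, and
$$\|h_k-h_{k+1}\|_p\le C_1^{k+1}M^\theta s_k^{1-\theta}\le C_1M^\theta2^{-k}s^{1-\theta}.$$
Thus $h_k$ converges in $\ell_p$. Since $C_1/M\le1/2$, we have $Ah_k\to0$, so the limit is zero by injectivity. Summing the differences gives $\|h\|_p\le2C_1M^\theta s^{1-\theta}$. ∎

The same method gives a bound that does not depend on the solution.

PROPOSITION 3.3. *If (3.1) holds, then $\kappa\le2/(p+1)$.*

*Proof.* Suppose that $\kappa>2/(p+1)$. Let $\|h\|_p\le1$ and $\|Ah\|\le s$, with $s$ small. Choose $\delta=s^{(p+1)/(p-1)}$. Then
$$(\delta/s)^{p-1}=s^2,\qquad\eta s/\delta=C_0\delta^{\kappa-2/(p+1)}=C_0s^\nu$$
with a fixed $\nu>0$. Put $n=n(\delta)$ and $t=\delta/(ns)$. Two of the data $y+itAh$, $0\le i\le n$, receive the same parameter $\alpha$. They differ by $\mu Ah$ with $\mu\ge t$. Write the difference of the corresponding regularized solutions as $\mu g$. Then $\|g\|_p\le2E(\delta)/t\le2C_0s^\nu$. By (2.5), (2.2), and (3.4),
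$$\|A(h-g)\|^2\le C\alpha\mu^{p-2}\le C\eta\,(\delta/s)^{p-2}\le Cs^{2+\nu}.$$
So $\|A(h-g)\|\le s/2$ if $s$ is small.

Fix such an $s$ with $\sum_{k\ge0}2C_0(2^{-k}s)^\nu\le1/4$. Since $A$ is not bounded from below, there is $h_0$ with $\|h_0\|_p=1/2$ and $\|Ah_0\|\le s$. Apply the correction successively with $s,s/2,s/4,\dots$. The iterates stay within distance $1/4$ of $h_0$ and converge to a nonzero element of the kernel of $A$. This is a contradiction. ∎

The two results show that the hypothesis of Theorem 3.2 can be met only for $p<3/2$. We will see in Remark 5.4 that its threshold cannot be lowered in that range.

## 4. Interpretation of the stability estimate (S).

Estimate (S) restricts both the operator and the solution.

COROLLARY 4.1. *Assume that (S) holds with $\theta\in(0,1)$.*

*i) If $|u_\lambda|,|v_\lambda|\le|\bar u_\lambda|$ for all $\lambda$, then $\|u-v\|_p\le C\|Au-Av\|^{1-\theta}$.*

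*ii) The coefficients of the solution satisfy*
$$\bar u_N^*=O\big(N^{-1/(p\theta)}\big). \tag{4.1}$$
*In particular, $r(\bar u)\le p\theta<p$.*

*iii) If $A$ extends to a compact operator on $\ell_2$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, then*
$$\bar u_{2N}^*\le C\,N^{-1/(p\theta)}\,\sigma_{N+1}^{\frac{2(1-\theta)}{(2-p)\theta}}.$$

*Proof.* i) We have $[u-v]_{\bar u}\le2\|\bar u\|_p^{p/2}$.

ii) Assume $\bar u_N^*>0$. By (2.7), there is $h$ with entries $\pm1$ at the positions of the $N$ largest coefficients, and zero elsewhere, such that $\|Ah\|\le\|A\|N^{1/2}$. Also $[h]_{\bar u}\le N^{1/2}(\bar u_N^*)^{p/2-1}$. Hence (S) gives $N^{1/p-1/2}\le C(\bar u_N^*)^{-\theta(2-p)/2}$, which is (4.1).

iii) Assume $\bar u_{2N}^*>0$. Consider the sequences supported at the positions of the $2N$ largest coefficients and orthogonal to the first $N$ singular vectors. They form a space of dimension at least $N$. By a classical observation, an extreme point $h$ of its $\ell_\infty$ unit ball has at least $N$ entries of modulus one: otherwise a nonzero element of the space would vanish at all these entries and could be used to perturb $h$. Insert
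$$\|h\|_p\ge N^{1/p},\qquad\|Ah\|\le\sigma_{N+1}\sqrt{2N},\qquad[h]_{\bar u}\le\sqrt{2N}\,(\bar u_{2N}^*)^{p/2-1}$$
into (S). ∎

Thus, if the singular values decay exponentially, an exponent above $2/(4-p)$ requires exponential decay of $\bar u_N^*$, whatever the basis. There is no such phenomenon for quadratic regularization, where a singular vector is recovered at the best possible rate for every compact operator.

In the other direction, (S) improves the rates obtained from the two source conditions of [16]:

(SC) $f'(\bar u)=A^*v$ for some $v\in\ell_2$;

(SC I) $f'(\bar u)=A^*A\hat v$ for some $\hat v\in\ell_p$.

PROPOSITION 4.2. *Let (S) hold with some $\theta\in[0,1]$, and put $\vartheta=1-\theta+p\theta/2$. Under (SC), the choice $\alpha=\delta$ gives $E(\delta)=O(\delta^{\vartheta/p})$. Under (SC I), the choice $\alpha=\delta^{2/(p+1)}$ gives $E(\delta)=O(\delta^{2\vartheta/(p+1)})$.*

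*Proof.* By (2.1), we have $\bar u=R_\alpha(y+\alpha v)$, with $v=A\hat v$ in the second case. Let $g=R_\alpha y^\delta-\bar u$. Apply (2.5) with $h=0$ and $h=-\alpha\hat v$, respectively. This gives $D(\bar u+g,\bar u)\le Ct^p$ and $\|Ag\|\le Ct$, where $t=\delta^{1/p}$ in the first case and $t=\delta^{2/(p+1)}$ in the second.

Let $B=\{\lambda:|g_\lambda|>|\bar u_\lambda|\}$. By (2.2),
$$\|g1_B\|_p^p+[g1_{B^c}]_{\bar u}^2\le Ct^p.$$
Hence $\|A(g1_{B^c})\|\le Ct$, and (S) yields $\|g\|_p\le Ct+Ct^\vartheta$. ∎

For $\theta=1$, estimate (S) always holds, and we recover the rates of [16]. For finitely supported $\bar u$, it holds with $\theta=0$. This gives the exponent $1/p$ of [8] under (SC), and the larger exponent $2/(p+1)$ under (SC I). Whether (SC I) gives such an improvement was asked at the end of Section 3 of [16].

## 5. Error estimation for extremal operators.

We now show that, for a suitable operator, the necessary condition (4.1) is also sufficient up to a logarithmic factor. Fix $0<\kappa\le2/(p+1)$. In this section,
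$$\theta=\min\{1,\theta(\kappa)\},\qquad c_1=(3/4)^{p-1}-(3/8)^{p-1}\in(0,1).$$
We couple the noise level and the parameter by $\delta=\delta(\alpha)=\frac{c_1}{8}\alpha^{1/\kappa}$. For $\alpha\le1$,
$$\delta\le\tfrac{c_1}8\,\alpha^{(p+1)/2},\qquad\delta\le\alpha^{1+\theta(1-p/2)}. \tag{5.1}$$

The operator will be block diagonal. Each block contains auxiliary coordinates on which the solution almost vanishes. The bias of the method moves these coordinates away from zero, and they then absorb the noise at a small cost in the penalty.

LEMMA 5.1. *Let $x\in\mathbb R^N$ with $0<m:=\|x\|_p\le1$. There are $\zeta\in(0,m]$ and an injective linear map $T$ from $\ell_p^{N+2^N}$ into a Euclidean space, with $\|T\|\le C$, such that the following holds. If $\|\bar z\|_p\le\zeta$, $0<\alpha\le m/8$, and the data differ from $T(x,\bar z)$ by at most $\delta(\alpha)$, then the Tikhonov minimizer for $T$ differs from $(x,\bar z)$ by at most*
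$$C\alpha\Big(\log\frac1\alpha+\big(N^{(1-\theta)/p}m^\theta\big)^{1-p/2}\Big). \tag{5.2}$$
*The constant $C$ depends only on $p$.*

*Proof.* By rescaling, identify $\ell_p^{2^N}$ isometrically with $L_p$ of the cube $\{-1,1\}^N$ with the uniform probability measure. Let $\varepsilon_1,\dots,\varepsilon_N$ be the coordinate functions, and put $Fz=(\int\varepsilon_iz)_{i\le N}$. Khintchine's inequality [11] states that $\|\sum a_i\varepsilon_i\|_{L_q}\le C\|a\|_2$. By duality, $\|Fz\|_2\le C\|z\|_p$.

For $v\in\mathbb R^N$, let
$$l(v)=m^{1-p}\langle f'(x),v\rangle,\qquad Qv=v-l(v)x/m.$$
Then $|l(v)|\le\|v\|_p$, $l(x)=m$, and $Qx=0$. With $\gamma=m^{(p-1)/2}$ and $\tau=2^{-N}\mathrm e^{-N}\delta(\mathrm e^{-N})^2$, define
$$T(v,z)=\Big(\gamma\,l(v),\ \ l(v)+\textstyle\int z,\ \ Qv+Fz,\ \ \tau\big(z-\int z\big)\Big)\in\mathbb R\times\mathbb R\times\mathbb R^N\times L_2 .$$
This map is injective. Since $\|z\|_{L_2}\le2^N\|z\|_p$, we have $\|T\|\le C$.

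In Steps 1 and 2, the data are $T(x,0)+e$ with $e=(e_1,e_2,e_3,e_4)$ and $\|e\|\le2\delta$. Note that $T(x,0)=(\gamma m,m,0,0)$.

*Step 1: the case $e_3=e_4=0$.* Replace $(v,z)$ by $(l(v)x/m,\int z)$. This preserves the first two components of $T$, annihilates the others, and does not increase the penalty. Hence the minimizer has the form
$$(v^0,z^0)=\big((m-d)x/m,\ \rho\big)$$
with real numbers $d$ and $\rho$. The optimality conditions for these numbers are
$$\rho+\alpha J(\rho)=d+e_2,\qquad d+e_1/\gamma=\alpha\,m^{1-p}\big(J(m-d)-J(\rho)\big). \tag{5.3}$$
By (5.1) and $\alpha\le m\le1$, both $|e_1|/\gamma$ and $|e_2|$ are at most $c_1\alpha/4$.

The first equation defines $\rho$ as a continuous function of $d$. For $d\in[c_1\alpha/2,2\alpha]$, we have $0<\rho\le3\alpha\le3m/8$ and $3m/4\le m-d\le m$. The right-hand side of the second equation then lies in $[c_1\alpha,\alpha]$. Its left-hand side is less than $c_1\alpha$ at the left endpoint and greater than $\alpha$ at the right endpoint. So (5.3) has a solution with $d$ in this interval, and it gives the minimizer by convexity.

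Since $\rho+\alpha\rho^{p-1}\ge c_1\alpha/4$, either $\rho\ge c_1\alpha/8$ or $\rho^{p-1}\ge c_1/8$. In both cases,
$$0<d\le2\alpha,\qquad c\alpha\le\rho\le3\alpha. \tag{5.4}$$
In particular, $(v^0,z^0)$ is within $5\alpha$ of $(x,0)$.

*Step 2: general $e$.* Write the minimizer as $(v^0+g,z^0+k)$, and let $D$ be its Bregman distance from $(v^0,z^0)$. By (2.6) and (5.1), we have $\|T(g,k)\|\le4\delta$ and $D\le C\alpha^p$. Applying (2.4) to each of the two groups of coordinates, we obtain
$$\|k\|_p\le C\alpha^{1-p/2}D^{1/2},\qquad\|g\|_p\le Cm^{1-p/2}D^{1/2}. \tag{5.5}$$
The second and third components of $T(g,k)$ show that $|l(g)|+\|Qg\|_2\le C(\delta+\|k\|_p)$. Therefore
$$\|g\|_p\le N^{1/p-1/2}\|g\|_2\le CN^{1/p-1/2}\big(\delta+\|k\|_p\big). \tag{5.6}$$
Hence $\|k\|_p\le C\alpha$ and $\|g\|_p\le CN\alpha$. If $\alpha\le\mathrm e^{-N}$, the distance to $(x,0)$ is thus bounded by (5.2).

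Let $\alpha>\mathrm e^{-N}$. Put $k_0=\sum_i(e_3)_i\varepsilon_i$, so that $T(0,k_0)=(0,0,e_3,\tau k_0)$ and $\|k_0\|_{L_2}\le2\delta$. Use (2.5) with $h=(0,k_0)$, and then (2.2), to get
$$\alpha D\le C\alpha\rho^{p-2}\delta^2+\tfrac12\|\tau k_0-e_4\|^2-\tfrac12\big\|\tau\big(k-\textstyle\int k\big)-e_4\big\|^2.$$
After expanding the squares, the last two terms together are at most $C2^N\tau\le C\alpha\delta^2$. Thus $D\le C\alpha^{p-2}\delta^2$ by (5.4). Now (5.5) and (5.6) give $\|k\|_p\le C\delta$ and
$$\|g\|_p\le C\delta\,\min\{N^{1/p},m/\alpha\}^{1-p/2}\le C\delta\,\alpha^{-\theta(1-p/2)}\big(N^{(1-\theta)/p}m^\theta\big)^{1-p/2}.$$
By (5.1), the distance to $(x,0)$ is again bounded by (5.2).

*Step 3: the solution $(x,\bar z)$.* There is $K$ with $\|w\|_p\le K\|Tw\|$ for all $w$. Suppose $\|\bar z\|_p\le m$, and let $w$ be the error of the minimizer. Comparison with $(x,\bar z)$ in the Tikhonov functional and convexity of $f$ give
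$$\tfrac12\|Tw\|^2\le\delta\|Tw\|+2\alpha\|w\|_p.$$
Hence $\|w\|_p\le K'\alpha$ with $K'=2K+4K^2$. This proves (5.2) for $\alpha\le\mathrm e^{-K'}$.

Choose $\zeta\in(0,m]$ with $(1+\|T\|)\zeta\le\delta(\mathrm e^{-K'})$. For $\alpha>\mathrm e^{-K'}$ and $\|\bar z\|_p\le\zeta$, the data are within $2\delta$ of $T(x,0)$, and $\|\bar z\|_p\le\alpha$. Steps 1 and 2 then apply and give (5.2). ∎

PROPOSITION 5.2. *Let $\bar u\in\ell_p\setminus\{0\}$ and $0<\kappa\le2/(p+1)$. If $\kappa>2/(4-p)$, assume that (4.1) holds with $\theta=\theta(\kappa)$. Then there are a bounded injective operator $A:\ell_p\to\ell_2$ and an a priori choice $\alpha\sim\delta^\kappa$ such that*
$$E(\delta)=O\big(\delta^\kappa\log^2(1/\delta)\big).$$

*Proof.* Since $R_\alpha(tz)=tR_{\alpha t^{p-2}}z$ for $t>0$, we may assume $\|\bar u\|_p=1$. Order the support of $\bar u$ by decreasing modulus of the coefficients. For $j\ge0$, let $S_j$ be the shortest initial segment with $\|\bar u1_{S_j^c}\|_p\le2^{-j}$. These finite sets exhaust the support, and
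$$|S_j|^{(1-\theta)/p}\le C2^{j\theta}. \tag{5.7}$$
For $\theta=1$ this is trivial. For $\theta<1$, it holds because (4.1) bounds the $\ell_p$ norm of the tail after $N$ terms by $CN^{-(1-\theta)/(p\theta)}$.

For $j=1,2,\dots$, let $B_j$ consist of the indices in $S_j$ not used at earlier stages. If $B_j$ is empty, pass to the next stage. Otherwise apply Lemma 5.1 to the restriction of $\bar u$ to $B_j$, obtaining $N_j$, $m_j$, $T_j$, and $\zeta_j$. Choose a set $H_j$ of $2^{N_j}$ unused indices outside $B_j$ such that $\|\bar u1_{H_j}\|_p\le\zeta_j$. This is possible because the coefficients tend to zero. The indices in $B_j\cup H_j$ now count as used. Since $B_j\cap S_{j-1}=\emptyset$, we have $m_j\le2^{1-j}$. By (5.7), the numbers $N_j^{(1-\theta)/p}m_j^\theta$ are bounded.

Let $A$ be the orthogonal sum of the maps $T_j$ on the blocks $B_j\cup H_j$ and of the embedding into $\ell_2$ on the indices never used. This operator is injective. It is bounded because $\|T_j\|\le C$ and $p<2$. The Tikhonov functional splits according to the blocks.

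For small $\alpha$, at most $C\log(1/\alpha)$ blocks satisfy $m_j\ge8\alpha$. By Lemma 5.1, each of them contributes at most $C\alpha\log(1/\alpha)$ to the error. On the set $\Lambda'$ of all remaining indices,
$$\|\bar u1_{\Lambda'}\|_p^p\le2\sum_{j\ge1}\min\{8\alpha,2^{1-j}\}^p\le C\alpha^p\log(1/\alpha).$$
The minimizer $u$ satisfies $f(u1_{\Lambda'})\le f(\bar u1_{\Lambda'})+\delta^2/(2\alpha)$, and $\delta^2/\alpha\le\alpha^p$ by (5.1). Altogether, $E(\delta)\le C\alpha\log^2(1/\alpha)$. ∎

We can now prove the main result.

THEOREM 5.3. *Let $1<p<2$ and $\bar u\in\ell_p\setminus\{0\}$. Let $\kappa^*(\bar u)$ be the supremum of all $\kappa$ such that $E(\delta)=O(\delta^\kappa)$ for some bounded injective linear operator $A:\ell_p\to\ell_2$ and some admissible parameter choice. Then*
$$\kappa^*(\bar u)=\min\Big\{\frac2{p+1},\ \frac{2p}{2p+(2-p)\,r(\bar u)}\Big\}.$$
*The supremum is the same if only a priori choices are allowed.*

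*Proof.* Denote the minimum by $\kappa_0$. A number $\kappa\in(0,1)$ is at most its second entry if and only if $r(\bar u)\le p\theta(\kappa)$.

Let $0<\kappa<\min\{\kappa^*(\bar u),1\}$. Then (3.1) holds for some operator and some admissible choice. Proposition 3.3 gives $\kappa\le2/(p+1)$. If $\theta(\kappa)<1$, then Theorem 3.2 and Corollary 4.1 give $r(\bar u)\le p\theta(\kappa)$. If $\theta(\kappa)\ge1$, this inequality is trivial. Hence $\kappa\le\kappa_0$. As $\kappa_0<1$, we conclude that $\kappa^*(\bar u)\le\kappa_0$.

Conversely, let $0<\kappa<\kappa_0$. Then $\bar u\in\ell_{p\theta(\kappa)}$, which implies (4.1). By Proposition 5.2, every exponent below $\kappa$ is attained with an a priori choice. ∎

REMARK 5.4. For $p<3/2$, take a solution with $r(\bar u)=p$. Every exponent below $2/(4-p)$ is attained for some operator, but by Corollary 4.1 the estimate (S) fails for every $\theta<1$. So the threshold in Theorem 3.2 cannot be lowered.

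REMARK 5.5. For $p<4/3$, the rate $O(\delta^{1/p})$ of [8] forces
$$r(\bar u)\le\frac{2p(p-1)}{2-p}<p.$$
For $p>4/3$, every nonzero solution has this rate for a suitable injective operator. For $p=1.1$, the value used in most experiments of [16], $\kappa^*$ ranges from about $0.69$ for solutions that are not compressible to about $0.95$ for sparse ones.

## 6. The case $p=1$.

Here there is no threshold, and up to constants the embedding $\ell_1\to\ell_2$ is the best operator of norm one at every solution and every noise level. We consider bounded injective operators for which the Tikhonov minimizers exist, for example weak\*-to-weak continuous ones. The minimizers are unique by injectivity. Put
$$\varphi(\delta)=\min_{N\ge0}\Big(\sum_{i>N}\bar u_i^*+\sqrt N\,\delta\Big).$$
Upper bounds of this form are known; see [2, 14]. The point of the next result is the lower bound for all operators.

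PROPOSITION 6.1. *Let $p=1$. For every such operator and every a priori choice,*
$$E(\delta)\ge\tfrac15\,\varphi(\delta/\|A\|)\qquad\text{for all }\delta>0.$$
*For the embedding $\ell_1\to\ell_2$, there is an a priori choice with $E(\delta)\le2\varphi(\delta)$.*

*Proof.* Let $u=R_{\alpha(\delta)}y$ and $\delta'=\delta/\|A\|$. If $|h|\le|u|$, every subgradient of $\|\cdot\|_1$ at $u$ is also a subgradient at $u+h$. Hence $u+h=R_{\alpha(\delta)}(y+Ah)$. Choosing the signs of $h$ by (2.7), we conclude that
$$\|b\|_1\le2E(\delta)\qquad\text{whenever }0\le b\le|u|,\ \|b\|_2\le\delta'.$$
If $\|u\|_2\le\delta'$, take $b=|u|$ to get $\varphi(\delta')\le\|\bar u\|_1\le3E(\delta)$.

Otherwise, take $b=\min\{|u|,t\}$ with $t>0$ chosen so that $\|b\|_2=\delta'$. Let $S=\{\lambda:|u_\lambda|>t\}$ and $N=|S|$. Then $N\|b\|_2^2\le Nt\|b\|_1\le\|b\|_1^2$, so $\sqrt N\delta'\le2E(\delta)$. Also $\|\bar u1_{S^c}\|_1\le\|b\|_1+E(\delta)\le3E(\delta)$. This proves the lower bound.

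For the embedding, $R_\alpha$ is soft thresholding. With noise $e$, the error in coordinate $\lambda$ is at most $|e_\lambda|+\alpha$. It is also at most $|\bar u_\lambda|+(|e_\lambda|-\alpha)_+\le|\bar u_\lambda|+e_\lambda^2/(4\alpha)$. Let $N$ attain the minimum in $\varphi(\delta)$. Use the first bound for the $N$ largest coefficients and the second for the others, with $\alpha=\delta/(2\sqrt N)$. The total is at most $\sum_{i>N}\bar u_i^*+2\sqrt N\delta$. If $N=0$, take $\alpha$ so large that the minimizer is zero. ∎

In particular, an a priori rate $O(\delta^\kappa)$ with $0<\kappa<1$ implies $\sum_{i>N}\bar u_i^*=O(N^{-\kappa/(2-2\kappa)})$, and therefore
$$r(\bar u)\le\frac{2(1-\kappa)}{2-\kappa}<1.$$
The rate $O(\delta)$ implies that $\bar u$ has finite support. Unlike [16, Proposition 5.4], these conclusions do not require $A$ to be bounded on a larger space.

## 7. Penalties on Lebesgue spaces.

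Let again $1<p<2$, and consider $f(u)=\frac1p\|u\|_{L_p}^p$ on an interval, which we take to be $(0,2)$. The saturation order turns out to be the value of (1.2) for solutions that are not compressible.

THEOREM 7.1. *Let $\kappa_p=\min\{2/(p+1),\,2/(4-p)\}$.*

*i) Let $A:L_p(0,2)\to\ell_2$ be linear, bounded, and injective, and let $\bar u\ne0$. If an admissible choice gives $E(\delta)=O(\delta^\kappa)$, then $\kappa\le\kappa_p$.*

*ii) For $\bar u=1_{(0,1)}$, there is such an operator for which $\alpha=\delta^\kappa$ gives $E(\delta)=O(\delta^\kappa)$, for every $0<\kappa<\kappa_p$.*

*Proof.* i) Take a set of positive measure on which $|\bar u|$ is bounded away from zero, and divide it into $N$ parts of equal measure. By (2.7), some signed sum $h$ of their indicators satisfies $\|Ah\|\le CN^{1/2-1/p}$. The quantities $\|h\|_p>0$ and $[h]_{\bar u}<\infty$ do not depend on $N$. Thus $A$ is not bounded from below, and (S) fails for every $\theta<1$. The proofs of Lemmas 2.1 and 2.2 and of Section 3 remain valid with sums over $\Lambda$ replaced by integrals. Theorem 3.2 and Proposition 3.3 now give the assertion.

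ii) Write $u=(v,z)$ with $v,z\in L_p(0,1)$, so that $\bar u=(1,0)$. Let $\chi_1,\chi_2,\dots$ be the nonconstant Haar functions in their usual order, with $\|\chi_i\|_\infty=1$. Let $P_K$ be the conditional expectation onto the span of $1,\chi_1,\dots,\chi_K$. Let $\varepsilon_i$ be the Rademacher functions, $\Pi_K$ the conditional expectation given $\varepsilon_1,\dots,\varepsilon_K$, and $\Delta_i=\Pi_i-\Pi_{i-1}$.

Choose increasing constants $L_K\ge2^K$ such that
$$\|g\|_p\le L_K\Big(\big|\textstyle\int g\big|+\displaystyle\max_{i\le K}2^{-i}\big|\textstyle\int\chi_ig\big|\Big)\qquad\text{if }g=P_Kg. \tag{7.1}$$
Put $\tau_i=4^{-i}\exp(-3L_i)$ and define
$$A(v,z)=\Big(\textstyle\int v,\ \ \int v+\int z,\ \ \big(2^{-i}\int\chi_iv+\int\varepsilon_iz\big)_{i\ge1},\ \ (\tau_i\Delta_iz)_{i\ge1}\Big),$$
where the last entries are taken in $L_2(0,1)$. This operator is injective. It is bounded by Khintchine's inequality and the estimate $\|\Delta_iz\|_{L_2}\le2^i\|z\|_p$.

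Let $\alpha=\delta^\kappa$ be small, and let $K$ be the largest index with $L_K\le\log(1/\alpha)$. We add the noise in three stages.

First, add the noise in the first two components. Step 1 of Lemma 5.1, with $m=1$, shows that the minimizer is a pair of constants $(1-d,\rho)$ satisfying (5.4).

Second, add the noise in the entries with $i\le K$. The map $(v,z)\mapsto(P_Kv,\Pi_Kz)$ preserves all entries treated so far, annihilates the others, and does not increase the penalty. So it leaves the new minimizer $(v^1,z^1)$ unchanged. By (2.6) and (2.4),
$$\|z^1-\rho\|_p\le C\delta\alpha^{(1-p)/2}=C\alpha^{1+\nu},\qquad\nu=\frac1\kappa-\frac{p+1}2>0.$$
Hence $\|z^1-\rho\|_\infty\le C2^K\alpha^{1+\nu}\le\rho/2$ for small $\alpha$. Moreover, (7.1) and (2.6) give
$$\|v^1-(1-d)\|_p\le CL_K(\delta+\alpha^{1+\nu})\le C\alpha.$$

Third, add the remaining noise. Let $a_i$, $i>K$, be its entries in the third component, and apply (2.5) with $h=(0,\sum_{i>K}a_i\varepsilon_i)$. The element $Ah$ agrees with this noise except in the entries $i>K$ of the fourth component. The map $z\mapsto(\tau_i\Delta_iz)_{i>K}$ has norm at most $\alpha^3$, and all minimizers involved are bounded. Expanding the squares as in Step 2 of Lemma 5.1 and using $z^1\ge\rho/2$, we find that the Bregman distance $D$ of the final minimizer from $(v^1,z^1)$ satisfies
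$$\alpha D\le C\alpha\rho^{p-2}\delta^2+C\alpha^3.$$
Since $\delta\le\alpha^{(4-p)/2}$, this gives $D\le C\alpha^2$. By (2.4), the last stage also changes the minimizer by at most $C\alpha$. ∎

The order $\kappa_p$ tends to the classical value $2/3$ as $p\to1$ and as $p\to2$. Its maximum is $4/5$, attained at $p=3/2$.

## REFERENCES

[1] S. W. ANZENGRUBER, B. HOFMANN, AND P. MATHÉ, *Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces*, Appl. Anal., 93 (2014), pp. 1382–1400.

[2] M. BURGER, J. FLEMMING, AND B. HOFMANN, *Convergence rates in $\ell^1$-regularization if the sparsity assumption fails*, Inverse Problems, 29 (2013), 025013.

[3] M. BURGER AND S. OSHER, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

[4] J. CHENG AND M. YAMAMOTO, *One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization*, Inverse Problems, 16 (2000), pp. L31–L38.

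[5] I. DAUBECHIES, M. DEFRISE, AND C. DE MOL, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[6] J. FLEMMING, *A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations*, J. Inverse Ill-Posed Probl., 26 (2018), pp. 639–646.

[7] M. GRASMAIR, *Variational inequalities and higher order convergence rates for Tikhonov regularisation on Banach spaces*, J. Inverse Ill-Posed Probl., 21 (2013), pp. 379–394.

[8] M. GRASMAIR, M. HALTMEIER, AND O. SCHERZER, *Sparse regularization with $\ell^q$ penalty term*, Inverse Problems, 24 (2008), 055020.

[9] C. W. GROETSCH, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, Boston, 1984.

[10] T. HOHAGE AND F. WEIDLING, *Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods*, SIAM J. Numer. Anal., 55 (2017), pp. 598–620.

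[11] J. LINDENSTRAUSS AND L. TZAFRIRI, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[12] D. LORENZ, *Convergence rates and source conditions for Tikhonov regularization with sparsity constraints*, J. Inverse Ill-Posed Probl., 16 (2008), pp. 463–478.

[13] P. MILLER, *Variational regularization theory based on image space approximation rates*, Inverse Problems, 37 (2021), 065003.

[14] P. MILLER AND T. HOHAGE, *Maximal spaces for approximation rates in $\ell^1$-regularization*, Numer. Math., 149 (2021), pp. 341–374.

[15] A. NEUBAUER, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal., 34 (1997), pp. 517–527.

[16] R. RAMLAU AND E. RESMERITA, *Convergence rates for regularization with sparsity constraints*, Electron. Trans. Numer. Anal., 37 (2010), pp. 87–104.

[17] E. RESMERITA, *Regularization of ill-posed problems in Banach spaces: convergence rates*, Inverse Problems, 21 (2005), pp. 1303–1314.
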